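# Precise Arm Control at the Poisson Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can an arm without feedback, springs or dampers keep its hand on a target when its torques carry Poisson noise? Lu, Feng, Amari and Waxman showed that sub-Poisson noise permits precise control as the bound $M$ on the control signal grows, and asserted that Poisson and supra-Poisson noise do not. We examine their frictionless two-joint arm, which has no joint limits, using the time-integrated mean-square error of the hand. With Poisson noise, this error tends to zero at every reachable target, provided an explicit geometric phase is an irrational multiple of $\pi$. The condition holds for almost all arm parameters, including the published ones. For any target other than the starting point, we also prove that the Poisson error is at least a negative power of $\log M$, and that the supra-Poisson error is bounded away from zero. In the published example, precise control in this sense is therefore possible exactly when the noise is Poisson or sub-Poisson.

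## 1. Introduction

Motor commands are noisy, and stronger commands are noisier. Harris and Wolpert [2] proposed that movements are planned so as to minimise the resulting error. In the formulation of Lu, Feng, Amari and Waxman [1], a command of mean $\lambda$ carries white noise of variance proportional to $|\lambda|^{2\alpha}$. The exponent $\alpha>0$ is the dispersion index, and $\alpha=1/2$ is the Poisson case.

For $\alpha<1/2$, short and tall bursts deliver a given impulse with very little noise. This was exploited for linear models in [3, 4] and for nonlinear systems in [1]. The latter work also asserts that the error has a positive lower bound whenever $\alpha\ge1/2$. For its main example, a two-joint arm, the assertion is illustrated by simulation but not proved.

In that example the position of the hand is scored, while its velocity is not. This raises a question: *can the arm use its own inertia to move the noise out of its position and into its velocity?* Open-loop rejection of noise is usually attributed to the stiffness of co-contracted muscles [5, 6]. The arm of [1] has no such element, so only its geometry is available.

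We show that geometry suffices for Poisson noise and fails for supra-Poisson noise. The construction draws on three classical effects: the geometric phase of coupled bodies [7], vibrational stabilisation [8, 9], and the adiabatic damping of accelerated beams [10]. The difficulty is that the motion must remain stable over an enormous number of cycles. Neishtadt's exponentially accurate averaging [11, 12] turns out to be sufficient for this. The lower bounds combine a virial identity with the relation between entropy and Fisher information [13], and apply to all open-loop controls without linearising about a planned movement. We know of no earlier proof, for this arm, of either possibility at $\alpha=1/2$ or impossibility above it.

## 2. Model and Mathematical Formulation

Let $\theta=(\theta_1,\theta_2)$ be the shoulder and elbow angles. The hand is at
$$\phi(\theta)=l_1e^{i\theta_1}+l_2e^{i(\theta_1+\theta_2)},\qquad l_1\ne l_2.$$
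The inertia matrix is the positive definite matrix
$$N(\theta_2)=\begin{pmatrix}n_1+2k\cos\theta_2&n_2+k\cos\theta_2\\ n_2+k\cos\theta_2&n_2\end{pmatrix}.$$
In the notation of [1], $n_2=I_2+m_2r_2^2$, $n_1=n_2+I_1+m_1r_1^2+m_2l_1^2$ and $k=m_2l_1r_2>0$. With $p=N\dot\theta$ and $H=\frac12p^\top N^{-1}p$, the equations of motion are
$$d\theta=N^{-1}p\,dt,\qquad dp_i=\Big(-\frac{\partial H}{\partial\theta_i}+\lambda_i(t)\Big)dt+\sigma_i(t)\,dW_i,\qquad \sigma_i=\kappa|\lambda_i|^\alpha. \tag{1}$$
Here $\kappa>0$, the $W_i$ are independent Wiener processes, and the $\lambda_i$ are deterministic with $|\lambda_i|\le M$. The arm starts at rest in a given configuration. These are the Euler–Lagrange equations specified in [1]. (The first row of the Coriolis matrix is printed there with the opposite sign.)

As in [1], we also admit Young measures, for which $\lambda_i$ and $\sigma_i^2$ are replaced by their averages over a probability measure on $[-M,M]$ at each time. For $\alpha\ge1/2$, Jensen's inequality then gives $\sigma_i^2\ge\kappa^2|\lambda_i|^{2\alpha}$.

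Given a target $z$ and times $T,R>0$, the least execution error is
$$\mathcal E(M)=\inf\int_T^{T+R}\mathbf E\,|\phi(\theta(t))-z|^2\,dt. \tag{2}$$
We call control *precise* if $\mathcal E(M)\to0$ as $M\to\infty$.

The problem in [1] carries the further constraint $\mathbf E\phi=z$ on $[T,T+R]$. Our lower bounds hold with or without it. Our construction meets it only in the limit, as does the precise control in Theorem 2 of [1].

For $\alpha<1/2$, the bursts of [1] keep $\lambda$ fixed and give $\sigma_i^2=\kappa^2|\lambda_i|M^{2\alpha-1}\to0$. The motion converges in probability to the noise-free one, and $\phi$ is bounded. Control is then precise at every reachable target.

## 3. The Accelerating Control Signal

Let $\alpha=1/2$. We describe the control informally here and give the proof in Appendix A.

First, we never use the shoulder. If $\lambda_1=0$, then $\sigma_1=0$ and $p_1\equiv0$. On every sample path, therefore,
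$$\theta_1=\theta_1(0)-\int_{\theta_2(0)}^{\theta_2}\frac{N_{12}(q)}{N_{11}(q)}\,dq. \tag{3}$$
Each full turn of the elbow rotates the shoulder by exactly $-\Theta$, where
$$\Theta=\int_0^{2\pi}\frac{N_{12}}{N_{11}}\,dq=\pi\Big(1-\frac{n_1-2n_2}{\sqrt{n_1^2-4k^2}}\Big). \tag{4}$$
Let $\mathcal C$ be the closure of the set of hand positions along the curve (3). If $\Theta/\pi$ is irrational, the curve is dense in the torus and $\mathcal C$ is the whole reachable region. This is the case for almost all parameters.

The elbow variables, now written $(q,p)$, obey
$$dq=w(q)p\,dt,\qquad dp=\big(-\tfrac12w'(q)p^2+\lambda(t)\big)dt+\kappa|\lambda(t)|^{1/2}dW, \tag{5}$$
where $w=N_{11}/\det N$. This function is not constant, since $w(0)\ne w(\pi)$.

Second, we use the variation of $w$ to build a cycle, consisting of a brief excursion and a long pause at the target, which rotates small errors through a quarter turn in phase space. Running the cycle at speed $v$ requires torques of order $v^2$. Poisson noise then adds variance to $p/v$ at a rate independent of $v$.

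Third, we accelerate. If $v$ grows at exponential rate $\Gamma$, then $p/v$ is damped at rate $\Gamma$, and the rotation passes this damping on to $q$. This suggests a positional variance of order $1/\Gamma$.

We can control the nonlinear terms within a distance of order $(\log v)^{-1/2}$ of the cycle. To stay there with high probability, we take $\Gamma$ of order $\log v\,\log\log v$. The speed remains finite throughout the task because
$$\int^\infty\frac{dv}{v\log v\,\log\log v}=\infty.$$

## 4. Precise Control Performance and Its Limits

The construction gives the following result (Theorem 1, Appendix A). For all $\kappa,T,R>0$,
$$\alpha=\tfrac12,\quad z\in\mathcal C\quad\Longrightarrow\quad\lim_{M\to\infty}\mathcal E(M)=0. \tag{6}$$
The controls are ordinary functions, and no Young measure is needed.

In the other direction, let $z\ne\phi(\theta(0))$, with no condition on $\Theta$. There are constants $c,C>0$, independent of $M\ge3$, such that
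$$\mathcal E(M)\ge c\,(\log M)^{-C}\quad\text{if }\alpha=\tfrac12,\qquad\qquad \mathcal E(M)\ge c\quad\text{if }\alpha>\tfrac12 \tag{7}$$
(Theorem 2, Appendix B).

The intuition for (7) is as follows. An arm that has been moved by such torques cannot be brought exactly to rest, so it can stay near the target only by reversing very often. Reversals at speed $V$ require torques of order at least $V^2$, whose noise produces entropy at a rate of order at least $V^{4\alpha-2}$. The Hamiltonian flow removes no entropy, and states of speed at most $V$ can hold only about $\log V$ of it. For $\alpha>1/2$, the times available at the dyadic speeds $V$ have a finite sum. For $\alpha=1/2$ they do not, but only $O(\log M)$ dyadic speeds are accessible.

## 5. Application and Example

The parameter table of [1] gives, in kg m²,
$$n_1=0.20745778,\qquad n_2=0.02326411,\qquad k=0.04355095.$$
Hence
$$n_1^2-4k^2=2^7\cdot3008897\cdot920499\cdot10^{-16}.$$
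The power of $2$ is odd, so this is not the square of a rational number. Since $n_1-2n_2$ is a non-zero rational, $\Theta/\pi$ is irrational. Numerically, $\Theta\approx0.4565$.

The task in [1] is to move from $\theta=(-\pi/2,\pi/2)$ to $(-1,\pi/2)$. Fifteen backward turns of the elbow bring the hand within 3 mm of this target, and other numbers of turns bring it arbitrarily close. By Section 2, (6) and (7), **this task admits precise control if and only if $\alpha\le1/2$.**

Moreover,
$$w''(\pi/2)=\frac{2n_1k^2}{n_2^2(n_1-n_2)^2}>0,$$
so the last assertion of Theorem 1 applies. Under Poisson noise, and with probability arbitrarily close to one, the hand can be kept arbitrarily close to this target at *every* instant of $[T,T+R]$.

## 6. Conclusions

For almost all two-joint arms, Poisson noise lies on the precise side of the threshold, and supra-Poisson noise is a true obstruction. The Poisson solution keeps the hand near the target while its velocity becomes large and uncertain. By (7), the required torque bound grows faster than any power of the inverse error. The result thus marks a mathematical limit of the model and is not a proposal for how animals move.

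We have not determined the exact Poisson rate. Nor have we settled the Poisson case for targets outside $\mathcal C$ when $\Theta/\pi$ is rational, or when $\mathbf E\phi=z$ is imposed exactly at finite $M$.

## References

1. Lu W, Feng J, Amari S and Waxman D 2013 Achieving precise mechanical control in intrinsically noisy systems, arXiv:1304.7955
2. Harris C M and Wolpert D M 1998 *Nature* **394** 780
3. Feng J and Tuckwell H C 2003 *Phys. Rev. Lett.* **91** 018101
4. Rossoni E, Kang J and Feng J 2010 *Biol. Cybern.* **102** 441
5. Hogan N 1984 *IEEE Trans. Autom. Control* **29** 681
6. Berret B and Jean F 2020 *PLoS Comput. Biol.* **16** e1007414
7. Marsden J, Montgomery R and Ratiu T 1990 *Mem. Am. Math. Soc.* **88** no 436
8. Kapitza P L 1951 *Zh. Eksp. Teor. Fiz.* **21** 588
9. Bullo F 2002 *SIAM J. Control Optim.* **41** 542
10. Courant E D and Snyder H S 1958 *Ann. Phys.* **3** 1
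11. Neishtadt A I 1984 *J. Appl. Math. Mech.* **48** 133
12. Gelfreich V and Vieiro A 2024 On exponentially accurate approximation of a near the identity map by an autonomous flow, arXiv:2411.03188
13. Stam A J 1959 *Inf. Control* **2** 101
14. DiPerna R J and Lions P-L 1989 *Invent. Math.* **98** 511

## Appendices

### Appendix A: Derivation of precise control performance (6)

Along (3), the hand position is a bounded Lipschitz function of $\theta_2\in\mathbb R$. Hence (6) follows from the next theorem.

**Theorem 1.** *Let $w$ be positive, real-analytic, periodic and non-constant, and let (5) start from $(q_0,0)$. For every $q_*\in\mathbb R$ and $\varepsilon>0$, there are a bounded deterministic control and a deterministic set $\mathcal Z$ of measure at most $\varepsilon$ such that*
$$\mathbf P\big(|q(t)-q_*|\le\varepsilon\text{ for all }t\in[T,T+R]\setminus\mathcal Z\big)\ge1-\varepsilon.$$
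*If $w''(q_*)>0$, one can take $\mathcal Z=\emptyset$.*

*Proof.* **Step 1: the cycle.** A *move* is a smooth path $\bar q(s)$ that is constant near both ends of its time interval. It is the noise-free response to the torque
$$\mu=\bar p'+\tfrac12w'(\bar q)\bar p^2,\qquad \bar p=\bar q'/w(\bar q).$$
In the variables $X=\delta q/w(\bar q)$ and $Y=w(\bar q)\,\delta p$, the linearised equations are
$$X'=Y/w(\bar q),\qquad Y'=-\tfrac12w''(\bar q)\,\bar q'^2X. \tag{A1}$$

A *loop* is a move on $[0,1]$ from $q_*$ to $q_*$. Let $(m_{ij})\in SL_2(\mathbb R)$ be its transfer matrix under (A1). A *cycle* is a loop followed by a pause of length $\tau$ with zero torque. The matrix of the cycle has trace $m_{11}+m_{22}+m_{21}\tau/w(q_*)$. If $m_{21}\ne0$, this trace has a simple zero at
$$\tau_0=-w(q_*)\,(m_{11}+m_{22})/m_{21}.$$
We claim that $\tau_0$ can be made positive and arbitrarily large.

If $w''(q_*)>0$, take $\bar q=q_*+h\chi$ with a fixed bump function $\chi$. As $h\to0$,
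$$m_{11}+m_{22}\to2,\qquad m_{21}=-\tfrac12h^2w''(q_*)\int\chi'^2+O(h^3).$$
This proves the claim, with loops of arbitrarily small amplitude.

In general, choose a point where $w''>0$ and a cycle based there whose matrix $B$ has trace zero. Then $B^2=-1$, and $B$ has no real eigenvector. Move from $q_*$ to that point, perform $n$ of these cycles, and move back. The transfer matrix is $B_2B^nB_1$, with $B_1,B_2$ invertible. Its lower-left entry changes sign under $n\mapsto n+2$. It cannot vanish for both $n=0$ and $n=1$, because the first columns of $B_1$ and $BB_1$ are independent. Rescaling time to $[0,1]$ preserves its sign, so there are loops with either sign of $m_{21}$.

Along the segment joining two such loops, $m_{21}$ is analytic and changes sign at an isolated zero. There $m_{11}m_{22}=1$, so $|m_{11}+m_{22}|\ge2$. Thus $\tau_0\to+\infty$ on one side of that zero, which proves the claim.

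Fix a loop with $R/(1+\tau_0)<\varepsilon/2$, and with amplitude below $\varepsilon/2$ if $w''(q_*)>0$. Constants below may depend on the data and on this loop, but not on the parameters $\eta,K,j$ introduced later.

**Step 2: an almost conserved quantity.** Let $P_\delta$ be the noise-free map of the cycle with pause $\tau_0+\delta$, acting on $x=(q-q_*,p)$. It preserves area, fixes $0$, and is analytic in $(x,\delta)$ near zero. Choose linear coordinates in which $DP_0(0)$ is the quarter-turn rotation $J$, and use their Euclidean norm. Every $2\times2$ matrix $B$ satisfies
$$\sum_{i=0}^3J^{-i}BJ^i=2\operatorname{tr}(B)-2\operatorname{tr}(JB)\,J. \tag{A2}$$

Write $DP_\delta(0)=J(1+\delta B+O(\delta^2))$. Area preservation gives $\operatorname{tr}B=0$, and the simple zero in Step 1 gives $\operatorname{tr}(JB)\ne0$. The quadratic terms of $P_0^4=P_0^2\circ P_0^2$ cancel, because $DP_0^2(0)=-1$. Hence, for some $b\ne0$,
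$$P_\delta^4(x)=x+\delta bJx+O(\delta^2|x|+\delta|x|^2+|x|^3).$$
For $0<\delta\le\eta$ with $\eta$ small, put $r=\sqrt{\eta\delta}$. On the complex polydisc of radius $7$,
$$G(\xi):=r^{-1}P_\delta^4(r\xi)=\xi+\delta\big(bJ\xi+O(\eta)\big).$$

We use Neishtadt's theorem in the following form [12, Theorem 1], with supremum norms.

> Let $G$ be analytic and within $e_0\le\varrho/(6e)$ of the identity on the complex $\varrho$-neighbourhood of a set $D_0$. There is an analytic vector field $Z$, real if $G$ is real and bounded by $2e_0$ on the $\varrho/3$-neighbourhood, whose time-one map differs from $G$ on $D_0$ by at most $3e_0\exp(-\varrho/(6e\,e_0))$.

Take $\varrho=1$, the polydisc of radius $6$ as $D_0$, and $e_0=C\delta$. We apply Cauchy estimates on smaller polydiscs. They give $Z=G-\mathrm{id}+O(\delta^2)$. Let $\Phi^s$ be the flow of $Z$ and $\omega$ the area form, and put
$$\bar\omega=\int_0^1(\Phi^s)^*\omega\,ds=(1+O(\delta))\,\omega.$$
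Since $G^*\omega=\omega$,
$$d(\iota_Z\bar\omega)=(\Phi^1)^*\omega-\omega=O(e^{-c/\delta}).$$
Integrating $\iota_Z\bar\omega$ along rays from $0$ therefore gives a function $h$ with $dh=\iota_Z\bar\omega+O(e^{-c/\delta})$. In particular, $dh(Z)=O(e^{-c/\delta})$. For the appropriate sign, $Q=\pm h/(b\delta)$ satisfies $Q(0)=0$ and, on $|\xi|\le2$,
$$|\nabla Q-\xi|\le C\eta,\qquad|\nabla^2Q|\le C,\qquad|Q\circ G-Q|\le Ce^{-4c_1/\delta}, \tag{A3}$$
with a constant $c_1>0$. We take $\eta$ small enough that $\big|Q-|\xi|^2/2\big|\le1/200$ there.

**Step 3: the schedule.** To run a move at speed $v$ from time $t_0$, apply $\lambda(t)=v^2\mu(s)$ with $s=v(t-t_0)$. In terms of $y=p/v$, equation (5) becomes
$$dq=wy\,ds,\qquad dy=(-\tfrac12w'y^2+\mu)\,ds+d\Xi,\qquad d\Xi=\kappa v^{-1/2}|\mu|^{1/2}d\widetilde W, \tag{A4}$$
where $\widetilde W$ is a standard Wiener process.

Let $K$ and $j_0$ be large, and set
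$$\delta_j=c_12^{-j},\qquad r_j=\sqrt{\eta\delta_j}.$$
First run a fixed move from $q_0$ to $q_*$ at speed $v_0=\exp(2^{j_0})$. Then perform *rounds*, the first of which starts at speed $v_0$. A round starting at speed $v$ belongs to *stage* $j$ if $2^j\le\log v<2^{j+1}$. It consists of four cycles with pause $\tau_0+\delta_j$, run at speeds
$$v,\quad ve^\gamma,\quad ve^{2\gamma},\quad ve^{3\gamma},\qquad\text{where }\gamma=\frac{Kj}{r_j^2v}.$$
The next round starts at speed $ve^{4\gamma}$.

Below, $o(1)$ refers to $j\to\infty$ with $\eta,K$ fixed. Over stage $j$ we have $\sum4\gamma=2^j+o(1)$. The duration of that stage is therefore at least
$$\sum\frac1v=\frac{r_j^2}{Kj}\sum\gamma\ge\frac{\eta c_1}{5Kj}.$$
The harmonic series diverges, so time $T+R$ is reached after finitely many rounds. Thus the control is bounded.

**Step 4: one round.** Condition on the event that, in the initial move and in every round, the noise paths $\Xi$ have supremum at most $v^{-1/3}$. Successive starting speeds differ by at least $1$. The complementary event thus has probability at most $\sum Ce^{-cv^{1/3}}$, which tends to zero as $j_0\to\infty$. After conditioning, the noises of different rounds remain independent and symmetric.

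Let $\xi=(q-q_*,y)/r_j$ at the start of a round, and suppose $|\xi|\le1$. Each change of speed applies the map $L_\gamma:(q-q_*,y)\mapsto(q-q_*,e^{-\gamma}y)$, whose generator has trace $-1$. By (A2), the noise-free round is
$$F(\xi)=r_j^{-1}(L_\gamma P_{\delta_j})^4(r_j\xi)=G(\xi)-\gamma\big(2\xi+b'J\xi+o(1)\big)$$
for a constant $b'$. Since $e^{-4c_1/\delta_j}\le v^{-2}=o(\gamma)$, (A3) gives
$$Q(F(\xi))-Q(\xi)=\gamma\big(-2|\xi|^2+O(\eta)+o(1)\big).$$

The noise in (A4) is additive. Near the reference path, the endpoint is therefore a uniformly $C^2$ function of the noise paths in the supremum norm. The linear term has mean zero by symmetry. So the round ends at $\xi'=F(\xi)+\nu$, where
$$|\nu|\le\frac{Cv^{-1/3}}{r_j},\qquad|\mathbf E\nu|+\mathbf E|\nu|^2\le\frac{C}{vr_j^2}=\frac{C\gamma}{Kj}.$$
For $\Delta=Q(\xi')-Q(\xi)$, it follows that $j|\Delta|=o(1)$ and
$$\mathbf E\Delta\le\gamma\big(-2|\xi|^2+C\eta+o(1)\big),\qquad\mathbf E\Delta^2\le C\gamma^2+\frac{C\gamma}{Kj}.$$

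Choose $\eta$ small, then $K$ large, then $j_0$ large. Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain
$$\mathbf Ee^{100j\Delta}\le1+100j\gamma\big(\tfrac1{100}-2|\xi|^2\big).$$
Put $U=e^{100jQ}$. If $|\xi|\ge1/10$, the right side above is at most $1-\gamma$. If $|\xi|<1/10$, it is at most $1+j\gamma$, and $U(\xi)\le e^j$. In both cases,
$$\mathbf E[U(\xi')\mid\xi]\le(1-\gamma)U(\xi)+2je^j\gamma. \tag{A5}$$

**Step 5: all rounds.** Suppose stage $j$ starts with $|\xi|\le1/2$, so that $U\le e^{13j}$. Stop when $|\xi|$ first exceeds $1$. At that time $|\xi|\le2$ and $U\ge e^{49j}$. By (A5), the probability of stopping during the stage is at most
$$e^{-49j}\big(e^{13j}+2je^j2^j\big).$$
On the event that no stop occurs, the final value of $U$ has integral at most
$$e^{13j-2^j/5}+2je^j\le3je^j.$$
Since $|\xi|\ge1/3$ implies $U\ge e^{5j}$, the stage ends unstopped with $|\xi|<1/3$, except with probability at most $e^{-j}$. The next stage then starts with $|\xi|<\sqrt2/3<1/2$.

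For large $j_0$, the initial move ends before time $T$, with $|\xi|\le Cv_0^{-1/3}/r_{j_0}\le1/2$. Hence every round starts with $|\xi|\le1$, with probability tending to one as $j_0\to\infty$. On this event, (A4) keeps $q$ within $C(r_{j_0}+v_0^{-1/3})$ of the reference path throughout.

The reference path equals $q_*$ except during the loops. These occupy at most $R/(1+\tau_0)+O(1/v_0)$ of $[T,T+R]$, and we take them as $\mathcal Z$. If $w''(q_*)>0$, their amplitude is below $\varepsilon/2$ and they need not be removed. ∎

### Appendix B: Derivation of the lower bounds (7)

**Theorem 2.** *Let $\alpha\ge1/2$ and $z\ne\phi(\theta(0))$. Then (7) holds, with the infimum in (2) taken over all deterministic controls and Young measures bounded by $M$.*

Constants in this appendix depend only on the arm, its initial configuration, and $\alpha,\kappa,T,R,z$. Put $S=T+R$. Let $\bar M=M$ if $\alpha=1/2$, and $\bar M=1$ otherwise. For an interval $I\subset[0,S]$, define
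$$D_i(I)=\int_I|\lambda_i|\,dt,\qquad A_i(I)=\int_I\sigma_i^2\,dt,\qquad D=D_1+D_2,\qquad A=A_1+A_2.$$
Hölder's inequality gives
$$A_i(I)\ge\kappa^2D_i(I)^{2\alpha}|I|^{1-2\alpha}. \tag{B1}$$
The quantities $\sqrt H$, $|p|$ and $|\dot\theta|$ are comparable. Since $p_1(t)$ is Gaussian with variance $A_1([0,t])$, (B1) yields
$$\mathbf P(H(t)\le V^2)\ge\beta\quad\Longrightarrow\quad D_1([0,t])\le C(V/\beta)^{1/\alpha}. \tag{B2}$$
We need four lemmas.

**Lemma 1.** *Let $I=[t',t]$, $V>0$ and $D(I)\le V$.*

*(a) $\mathbf P(H(t)\le V^2)\le C\,(V^2/A(I))^c$.*

*(b) If also $A(I)\le V^2$, then $\mathbf P(\operatorname{osc}_I\sqrt H\ge xV)\le C/x^2$ for all $x>0$.*

*Proof.* Itô's formula gives
$$dH=\Big(\dot\theta\cdot\lambda+\tfrac12\sum_i(N^{-1})_{ii}\sigma_i^2\Big)dt+\sum_i\dot\theta_i\sigma_i\,dW_i.$$
For (a), put $a(s)=V^2+A([s,t])$, $h=H/(Ka)$ and $f=a^{-c}/(1+h)$. For some constants $c_0,C_0>0$, the drift of $f$ is at most
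$$\frac{|\sigma|^2}{a^{c+1}(1+h)^2}\Big[c(1+h)-h-\frac{c_0}K+\frac{C_0h}K\Big]+\frac{C|\lambda|}{V}f.$$
The bracket is non-positive for $K=2C_0$ and $c=\min(1/2,c_0/K)$. Grönwall's inequality gives $\mathbf Ef(t)\le CA(I)^{-c}$. On $\{H(t)\le V^2\}$ we have $f(t)\ge V^{-2c}/C$, and (a) follows.

For (b), the process $\sqrt{V^2+H}$ is within $V$ of $\sqrt H$. Its drift is bounded in absolute value by $C(|\lambda|+|\sigma|^2/V)$, and its quadratic variation over $I$ is at most $CA(I)$. Apply Doob's inequality. ∎

For $U\ge2$, call $I$ *$U$-regular* if $D_2(I)\ge1/U$ and $A_2(I)\le U^2$. Write $\Omega_I=\{\sup_IH\le U^2\}$.

Conditioning on the whole path $W_1$ fixes $p_1$. The pair $(\theta_2,p_2)$ is then a Markov process on the cylinder. For each path of $W_2$, its flow is injective and preserves area. An upper bound on its density therefore persists at later times.

**Lemma 2.** *Let $I$ be $U$-regular. Given $W_1$, the law of $(\theta_2,p_2)$ at the end of $I$, restricted to $\Omega_I$, has density at most $(U\bar M)^C$.*

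*Proof.* Choose a subinterval $I'$ of length at most $c/U^2$, with $c$ small, such that $D_2(I')\ge U^{-C}$. Split it into consecutive intervals $I_1,I_2,I_3$ with equal $D_2$. By (B1), each $A_2(I_i)\ge U^{-C}$. Also $|I_2|\ge(U\bar M)^{-C}$. This follows from (B1) and $A_2\le U^2$ if $\alpha>1/2$, and from $|\lambda_2|\le M$ if $\alpha=1/2$.

Let $\xi_i=\int_{I_i}\sigma_2\,dW_2$ for $i=1,3$, and condition also on the part of $W_2$ orthogonal to these two Gaussians. Their joint density is at most $U^C$. Changing $\xi_i$ by $\Delta_i$ adds the torque $\Delta_i\sigma_2^21_{I_i}/A_2(I_i)$.

Take two values of $(\xi_1,\xi_3)$ for which $\Omega_{I'}$ holds. The difference of the two solutions obeys a forced linear equation, whose matrix is an average of Jacobians of the Hamiltonian field. This matrix has trace zero, entries $O(U^2)$, and upper-right entry between two positive constants. Since $I'$ is short, its propagator $\Phi$ is close to the identity and satisfies
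$$\det\Phi=1,\qquad\Phi_{12}(s',s)\ge c(s'-s)\quad(s'>s).$$

At the end $t$ of $I'$, the difference is $\Delta_1f_1+\Delta_3f_3$, where $f_i$ is a weighted average of $\Phi(t,s)e_2$ over $s\in I_i$, and $e_2=(0,1)^\top$. Now
$$\det\big(\Phi(t,s)e_2,\Phi(t,s')e_2\big)=\Phi_{12}(s',s),$$
so $\det(f_1,f_3)\ge c|I_2|$. The difference therefore has norm at least $c|I_2||(\Delta_1,\Delta_3)|$. No winding occurs, since $\theta_2$ moves by less than $1$ during $I'$.

Thus, on $\Omega_{I'}$, the endpoint map has an inverse with Lipschitz constant $(U\bar M)^C$. This bounds the density at the end of $I'$. The bound persists, and $\Omega_I\subset\Omega_{I'}$. ∎

**Lemma 3.** *Let $I_1,\dots,I_n$ be non-overlapping $U$-regular intervals, in increasing order, with $A_2(I_j)\ge a>0$ and $\mathbf P(\Omega_{I_j})\ge\beta>0$. Then*
$$n\le C\beta^{-7}a^{-1}U^2\log(U\bar M).$$

*Proof.* Put $m=\beta^2/2$ and $\rho_0=m/U$. Fix $i$ and condition on $W_1$. At times after $I_i$, let $\rho$ be the density of $(\theta_2,p_2)$ restricted to $\Omega_{I_i}$. It has mass at most one and solves the Fokker–Planck equation. Define
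$$\Psi(\rho)=\int_0^\rho\log(1+x/\rho_0)\,dx.$$
By Lemma 2, $0\le\int\Psi(\rho)\le C\log(U\bar M/\beta)$. Since the Hamiltonian field is divergence-free,
$$\int\frac{\sigma_2^2}{2}\,\mathcal D(t)\,dt\le C\log(U\bar M/\beta),\qquad\mathcal D=\int\frac{|\partial_{p_2}\rho|^2}{\rho+\rho_0}, \tag{B3}$$
where time runs from the end of $I_i$ to $S$.

To justify (B3), mollify the equation in space and multiply by $\Psi'$ of the mollified density and by a cutoff at $|p_2|\asymp L$. The transport commutator tends to zero in $L^1_{\rm loc}$, because $\rho$ is bounded and the field is locally Lipschitz [14, Lemma II.1]. The field is $O(1+p_2^2)$. The cutoff terms are thus bounded by a constant, independent of $L$, times $\iint_{|p_2|\ge L}(1+|p_2|)\rho$. This tends to zero as $L\to\infty$, since $\mathbf E\int_0^S|p_2|\,dt<\infty$. Lower semicontinuity gives (B3).

Suppose $j>i$ and $\mathbf P(\Omega_{I_i}\cap\Omega_{I_j}\mid W_1)\ge m$. Throughout $I_j$, the density $\rho$ has mass at least $m$ in $|p_2|\le U'$, where $U'=CU$. Let $\varphi(p_2)$ be the odd Lipschitz function with slope $1$ on this range, slope $-m/2$ for $U'<|p_2|<U'(1+2/m)$, and value zero beyond. By Cauchy–Schwarz,
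$$\frac m2\le\int\varphi'\rho=-\int\varphi\,\partial_{p_2}\rho\le\Big(\int\varphi^2(\rho+\rho_0)\Big)^{1/2}\mathcal D^{1/2}\le CU\mathcal D^{1/2}.$$
By (B3), there are at most $n_0=C\beta^{-5}a^{-1}U^2\log(U\bar M)$ such indices $j$. We may take $n_0\ge1$, since $a\le U^2$. Averaging over $W_1$ gives
$$n^2\beta^2\le\mathbf E\Big(\sum_j1_{\Omega_{I_j}}\Big)^2\le n+2nn_0+n^2m.$$
Hence $n\le6n_0/\beta^2$. ∎

Put $g=\min\{\frac12,\ 3\alpha-\frac32,\ 2-\frac1\alpha\}$. This is zero at $\alpha=1/2$ and positive for $\alpha>1/2$.

**Lemma 4.** *Let $V\ge4$ and $0<\beta\le1/2$. The set*
$$\mathcal S=\{t\in[0,S]:\mathbf P(H(t)\le V^2)\ge\beta\}$$
*is covered by at most $\beta^{-C}V^{1-g}\log(V\bar M)$ non-overlapping intervals, each with $D\le V$ and $A\le\beta^{-C}V^2$.*

*Proof.* The set $\mathcal S$ is closed and contains $0$. Divide $[0,\max\mathcal S]$ into consecutive blocks with $D=V/2$, the last possibly having less. Keep the blocks that meet $\mathcal S$, and truncate each at its last point of $\mathcal S$. These intervals form the cover.

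A truncated block, together with the block immediately before it if there is one, has $D\le V$. By Lemma 1(a), this union has $A\le\beta^{-C}V^2$. By Lemma 1(b), the preceding block $I$ satisfies $\mathbf P(\Omega_I)\ge\beta/2$ for $U=\beta^{-C}V$, with a larger $C$. It remains to count these preceding blocks.

- At most $C\beta^{-1/\alpha}V^{1/\alpha-1}$ of them have $D_1\ge V/4$, by (B2).
- At most $SV^{1/2}$ have length exceeding $V^{-1/2}$.
- The others have $D_2\ge V/4$ and are $U$-regular. By (B1), they have $A_2\ge cV^{3\alpha-1/2}$. Lemma 3 bounds their number by $\beta^{-C}V^{5/2-3\alpha}\log(V\bar M)$.

Each power of $V$ in these counts is at most $V^{1-g}$. ∎

*Proof of Theorem 2.* We may assume that $z$ is reachable. Since $l_1\ne l_2$, the set $\phi^{-1}(z)$ has at most two points on the torus. Let $\mathcal N_\varepsilon$ be its $\varepsilon$-neighbourhood. We show that the arm can stay in $\mathcal N_\varepsilon$ neither at low speed nor at high speed.

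**Step 1: low speeds.** We claim that there is a constant $u\in(0,1]$ such that, for every control, every $t\le S$ and every $\varepsilon\le u$,
$$\mathbf P\big(\theta(t)\in\mathcal N_\varepsilon,\ H(t)\le u^2\big)<\tfrac12. \tag{B4}$$
We will choose $d$ small and then $u\le d$ small. Suppose (B4) fails.

If $D([0,t])\le d$, Lemma 1(a) gives $A([0,t])\le Cd^2$. Lemma 1(b) then gives $\sup_{[0,t]}H\le Cd^2$ with probability at least $3/4$. This event meets the one in (B4), so $|z-\phi(\theta(0))|\le Cd$. That is false for small $d$.

Hence there is an interval $I=[t',t]$ with $D(I)=d$, and Lemma 1(a) gives $A(I)\le Cd^2$. If $\alpha=1/2$, this contradicts $A(I)\ge\kappa^2d$ for small $d$.

If $\alpha>1/2$, (B2) gives $D_1(I)\le Cu^{1/\alpha}\le d/2$. Thus $I$ is $U$-regular with $U=2/d$. By Lemma 1(b) and Lemma 2,
$$\tfrac14\le\mathbf P\big(\Omega_I,\ H(t)\le u^2\big)\le C\,U^Cu.$$
This is false for small $u$, which proves (B4). We now fix $u$.

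**Step 2: high speeds.** For small $\varepsilon$, choose smooth periodic functions $\chi_i$ with $|\chi_i|\le C\varepsilon$ and $\chi_i'\ge-C\varepsilon$ everywhere, and with $\chi_i'(\theta_i)\ge1$ on $\mathcal N_\varepsilon$.

For $V=8,16,\dots$, choose a smooth cutoff $0\le\zeta_V\le1$, equal to one on $[V^2/8,V^2/2]$ and supported in $[V^2/16,V^2]$, by rescaling a fixed function. Let $\zeta_4$ be a cutoff equal to one on $[0,8]$ and zero beyond $16$. Then $\sum_V\zeta_V\le3$, and at every energy some $\zeta_V$ equals one. Define
$$F=\zeta_V(H)\sum_i\chi_i(\theta_i)\,\dot\theta_i.$$
It satisfies
$$|F|\le C\varepsilon V,\qquad|\nabla_pF|\le C\varepsilon,\qquad|\nabla_p^2F|\le C\varepsilon/V.$$

The unforced flow conserves $H$ and has $|\ddot\theta|\le CH$. Along it, $\dot F\ge\zeta_V(H)\,H\,(c1_{\mathcal N_\varepsilon}-C\varepsilon)$. On any interval $I$, Itô's formula therefore gives
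$$\mathbf E\int_I\zeta_V(H)\,H\,1_{\mathcal N_\varepsilon}\,dt\le C\varepsilon\Big(V^2\,\mathbf E\int_I\zeta_V(H)\,dt+V+D(I)+\frac{A(I)}V\Big).$$

Let $\mathcal T_V$ be the expected time in $[0,S]$ during which $\theta\in\mathcal N_\varepsilon$, $H\ge u^2$ and $\zeta_V(H)=1$. At such times $H\ge u^2V^2/16$. Sum the last inequality over the cover in Lemma 4. Times outside the cover contribute at most $S\beta$ to $\mathcal T_V$, so
$$\mathcal T_V\le S\beta+C\varepsilon\Big(\mathbf E\int_0^S\zeta_V(H)\,dt+\beta^{-C_1}V^{-g}\log(V\bar M)\Big) \tag{B5}$$
for a constant $C_1$. Let $\mathcal T$ be the expected time in $[0,S]$ during which $\theta\in\mathcal N_\varepsilon$ and $H\ge u^2$.

If $\alpha>1/2$, take $\beta=\beta_0V^{-g/(2C_1)}$ with a small constant $\beta_0$, and sum (B5) over all dyadic $V\ge4$. The series converge, and
$$\mathcal T\le R/8+C\varepsilon.$$

If $\alpha=1/2$, take $\beta=\beta_0/\log M$ and sum over dyadic $4\le V\le M^2$. Both $D([0,S])$ and $A([0,S])$ are $O(M)$. By Lemma 1(b), the energies not covered occur with probability $O(M^{-2})$. For large $M$, therefore,
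$$\mathcal T\le R/8+C\varepsilon(\log M)^C.$$

**Step 3: the error.** Choose $\varepsilon\le u$ so that $\mathcal T\le R/4$. We can take a constant $\varepsilon$ if $\alpha>1/2$, and $\varepsilon=c(\log M)^{-C}$ if $\alpha=1/2$. Together with (B4), this shows that the expected time spent outside $\mathcal N_\varepsilon$ during $[T,T+R]$ is at least $R/4$.

Since $\phi$ is analytic, Łojasiewicz's inequality gives $|\phi-z|^2\ge c\varepsilon^C$ outside $\mathcal N_\varepsilon$. Thus $\mathcal E(M)\ge c\varepsilon^C$, which is (7) for large $M$. Since $\mathcal E$ is non-increasing, (7) extends to all $M\ge3$ after changing $c$. ∎
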